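\documentclass{article}

\usepackage[margin=1.2in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{remark}{Remark}

\def\Rset{\mathbb{R}}
\def\diag{\operatorname{diag}}
\def\GS{\mathcal{GS}}

\title{Drop the Singular Values: A Short Proof of the\\ Orthogonal Group-and-Shuffle Parametrization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Products of block-diagonal matrices and permutations give a cheap way to represent orthogonal transforms. Gorbunov et al.\ showed that whenever such a product with two block-diagonal factors is orthogonal, it can be rewritten with orthogonal blocks. In this paper, we derive their theorem from one identity, which turns an SVD of the right factor into an SVD of the left one. It follows that replacing the singular values of every block by ones does not change the product. The argument uses nothing about the permutations except their orthogonality, so it also covers arbitrary orthogonal mixing matrices. Additionally, we give a variant that needs only orthonormal bases, and a short proof of the density theorem from the same work.
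\end{abstract}

\section{Introduction}

Orthogonal fine-tuning adapts a pretrained network by multiplying its weights by structured orthogonal matrices \citep{qiu,liu}. One such structure is the Group-and-Shuffle ($\GS$) class of \citet{gs}, which extends Monarch matrices \citep{dao}. Its members are built from two block-diagonal factors and fixed permutations, and during training each block is kept orthogonal. The main theorem about this class \citep[Theorem~1]{gs} says that nothing is lost in this way: every orthogonal $\GS$-matrix has a representation with orthogonal blocks.

We know of two earlier routes to this theorem. The original proof describes a $\GS$-matrix as a grid of low-rank blocks, refactors these blocks and assembles new factors from the pieces. More recently, \citet{ar} proved the three-factor analog by means of triangular factors, and their argument specializes to two factors. Both proofs have to follow the permutation. In the first it determines the ranks and the positions of the pieces, and in the second it determines which triangular factors are compatible.

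We show that the permutation can be ignored. Each block is replaced by the orthogonal factor of its polar decomposition, without reference to any other block, and a one-line computation shows that the product stays the same.

Our contributions:
\begin{itemize}
\item We prove the main theorem of \citet{gs} from a single SVD identity, using no structural results about $\GS$-matrices.
\item The same proof gives more. The permutations may be any orthogonal matrices, the new blocks are the orthogonal matrices nearest to the old ones, and equal blocks remain equal.
\item For completeness, we reprove the other theorem of that paper, on forming dense matrices, and show that it also holds with orthogonal blocks.
\end{itemize}

\section{$\GS$-matrices}

We work with square blocks, which is the standing assumption of the theorem in \citet[Section~4]{gs}. We do not need the blocks of a factor to have equal sizes.

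\begin{definition}[\citealp{gs}]
Fix $n\times n$ permutation matrices $P_L,P,P_R$ and two lists of block sizes, each summing to $n$. The class $\GS(P_L,P,P_R)$ consists of the matrices
\begin{equation}\label{eq:gs}
A=P_L(LPR)P_R,\qquad L=\diag(L_1,\dots,L_{k_L}),\qquad R=\diag(R_1,\dots,R_{k_R}),
\end{equation}
where $L_i$ and $R_j$ are real square matrices of the prescribed sizes.
\end{definition}

We call the set of indices occupied by one block a \emph{group}. The matrix $P$ of a permutation $\sigma$ is given by $Pe_t=e_{\sigma(t)}$.

\section{Orthogonal $\GS(P_L,P,P_R)$ matrices}

\subsection{Dropping the singular values}\label{sec:main}

This subsection contains the entire proof. By an SVD of an invertible matrix $X$ we mean a factorization $X=U\Sigma V^\top$ with $U,V$ orthogonal and $\Sigma$ diagonal with positive entries, in any order. Dropping $\Sigma$ leaves the orthogonal matrix
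\[
\widehat X=UV^\top,
\]
known as the polar factor of $X$. We need one classical fact about it \citep[see, e.g.,][]{higham}.

\begin{prop}\label{prop:polar}
The matrix $\widehat X$ does not depend on the choice of the SVD.
\end{prop}

\begin{proof}
We have $UV^\top=XS$ with $S=V\Sigma^{-1}V^\top$. On the eigenspace of $X^\top X=V\Sigma^2V^\top$ with eigenvalue $\lambda$, the matrix $S$ acts as multiplication by $\lambda^{-1/2}$. So $S$ is determined by $X$.
\end{proof}

\begin{theorem}\label{th:main}
Every orthogonal matrix $A\in\GS(P_L,P,P_R)$ has a representation \eqref{eq:gs} in which all blocks are orthogonal. Specifically, for any representation \eqref{eq:gs} of $A$,
\[
A=P_L(\widehat LP\widehat R)P_R,\qquad
\widehat L=\diag(\widehat L_1,\dots,\widehat L_{k_L}),\qquad
\widehat R=\diag(\widehat R_1,\dots,\widehat R_{k_R}).
\]
The same holds if $P_L,P,P_R$ are arbitrary orthogonal matrices.
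\end{theorem}

\begin{proof}
The matrix $Q=LPR=P_L^\top AP_R^\top$ is orthogonal, so $L$ and $R$ are invertible. Take an SVD $R=U\Sigma V^\top$. Then
\begin{equation}\label{eq:key}
L=QR^{-1}P^\top=(QV)\,\Sigma^{-1}\,(PU)^\top
\end{equation}
is an SVD of $L$. Therefore
\[
\widehat LP\widehat R=(QV)(PU)^\top\,P\,UV^\top=Q.
\]
By Proposition~\ref{prop:polar}, we may equally compute $\widehat L$ and $\widehat R$ from SVDs taken block by block. Hence they are block-diagonal with the orthogonal blocks $\widehat L_i$ and $\widehat R_j$.
\end{proof}

The first sentence of Theorem~\ref{th:main} is Theorem~1 of \citet{gs}. The last sentence allows, for instance, a normalized Hadamard matrix in place of the shuffle.

\begin{remark}
Each new block depends only on the block it replaces. So the theorem also holds when some blocks are required to be equal, as in the parameter sharing of \citet{ar}.
\end{remark}

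\begin{remark}
The polar factor is the orthogonal matrix nearest to $X$ in the Frobenius norm \citep{fh}. Indeed, for orthogonal $W$ we have $\|X-W\|_F^2=\|\Sigma\|_F^2+\|I\|_F^2-2\operatorname{tr}(\Sigma U^\top WV)$, which is smallest exactly when $U^\top WV=I$. Thus, among all representations of $A$ with orthogonal blocks, Theorem~\ref{th:main} selects the one closest to the given $(L,R)$.
\end{remark}

\subsection{A variant without the SVD}\label{sec:variant}

When $P$ is a permutation, the original statement also follows from the existence of orthonormal bases alone. The argument is independent of Section~\ref{sec:main}. Like the original proof, it sorts indices by pairs of groups, but it gets orthogonality from disjoint supports, with no computation.

\begin{proof}[Second proof of the first sentence of Theorem~\ref{th:main}]
Let $Q=LPR$ as before, and let $x_t$ be the $t$-th column of $R^{-1}$, so that $Qx_t=Le_{\sigma(t)}$. Then
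\begin{equation}\label{eq:supp}
\begin{gathered}
x_t\text{ is supported in the group of $R$ containing }t,\\
Qx_t\text{ is supported in the group of $L$ containing }\sigma(t).
\end{gathered}
\end{equation}
Call this pair of groups the type of $x_t$. Vectors of different types are orthogonal, because either they or their images under the orthogonal matrix $Q$ have disjoint supports. Replace the vectors of each type, which are linearly independent, by an orthonormal basis of their span. This preserves \eqref{eq:supp} and makes $X=(x_1\ \cdots\ x_n)$ orthogonal. By \eqref{eq:supp}, the orthogonal matrices $QXP^\top$ and $X^\top$ have the block structures of $L$ and $R$, and $Q=(QXP^\top)PX^\top$.
\end{proof}

\subsection{Comparison to earlier proofs}\label{sec:comp}

The proof of \citet{gs} rests on a separately proved formula for the $k_Lk_R$ blocks of $LPR$ as sums of rank-one terms (their Proposition~1). It chooses a skeleton decomposition of each block with an orthonormal left factor and computes the Gram matrix of each block column. It then packs the pieces into $L$ and $R$ according to $P$ and repeats the computation for block rows. None of these steps occurs in Section~\ref{sec:main}.

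\citet{ar} move triangular factors from the two outer matrices into the middle one, which becomes both orthogonal and block triangular. Specializing this idea to two factors gives the shortest proof that we can extract from earlier work. It has four steps:
\begin{enumerate}
\item Factor $P^\top LP=Q_1T_1$ and $R=T_2Q_2$, with $Q_1,Q_2$ orthogonal and $T_1,T_2$ upper triangular.
\item Check that $Q_1$ keeps the permuted block pattern of $P^\top LP$, and that $Q_2$ keeps the pattern of $R$.
\item Show that $T_1T_2$ is orthogonal and triangular, and deduce that it is a diagonal matrix of signs.
\item Absorb the signs into one factor and undo the conjugation by $P$.
\end{enumerate}
This route needs an order on the indices that is matched across $P$, and a lemma to dispose of the middle factor. Identity~\eqref{eq:key} involves no order and leaves no middle factor.

The matching of orders cannot simply be omitted from the triangular proof. For example, take one block in each factor:
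\[
L=\begin{pmatrix}1&1\\0&1\end{pmatrix},\qquad
P=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad
R=\begin{pmatrix}1&0\\-1&1\end{pmatrix},\qquad LPR=P.
\]
If we factor $L=Q_1T_1$ and $R=T_2Q_2$ without regard to $P$, then $Q_1$ is diagonal and all entries of $Q_2$ are $\pm1/\sqrt2$, so $Q_1PQ_2\ne P$. The polar factors need no adjustment:
\[
\widehat L=\widehat R=\frac1{\sqrt5}\begin{pmatrix}2&1\\-1&2\end{pmatrix},\qquad \widehat LP\widehat R=P.
\]

\section{$\GS(P_{m+1},\dots,P_1)$ matrices}

The other theorem of \citet{gs} counts the factors needed to form a dense matrix, that is, one with no zero entries. In this section $n=br$ with $b\ge2$.

\begin{definition}[\citealp{gs}]
For permutation matrices $P_1,\dots,P_{m+1}$, the class $\GS(P_{m+1},\dots,P_1)$ consists of the products
\[
A=P_{m+1}B_mP_m\cdots B_1P_1,
\]
where each $B_s$ is block-diagonal with $r$ blocks of size $b\times b$.
\end{definition}

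Following \citet{dao}, let $P_{(r,br)}$ be the matrix of the permutation $\sigma(i)=(i\bmod r)\,b+\lfloor i/r\rfloor$ of $\{0,\dots,br-1\}$. This is the shuffle used in the proof of Theorem~2 of \citet{gs}. We restate that theorem, adding that the blocks can be taken orthogonal.

\begin{theorem}\label{th:dense}
Let $m_0=1+\lceil\log_b r\rceil$.
\begin{enumerate}
\item[(a)] If $m=m_0$ and $P_2=\dots=P_m=P_{(r,br)}$, then for any $P_1,P_{m+1}$ there are orthogonal blocks for which $A$ is dense.
\item[(b)] If $1\le m<m_0$, then for any permutations and any blocks, every block column of $P_{m+1}^\top AP_1^\top$ contains a zero $b\times b$ block.
\end{enumerate}
\end{theorem}

\begin{proof}
The proof is given in Appendix~\ref{app:dense}.
\end{proof}

\section{Concluding remarks}

When a product $LPR$ is orthogonal, the singular values of $L$ and $R$ are reciprocal and their singular vectors are matched by $P$. The singular values therefore cancel in the product, and they can be dropped from both factors. Since this operation acts block by block, orthogonal blocks suffice to represent every orthogonal $\GS$-matrix.

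\section{Limitations}

Dropping the singular values does not preserve products of three factors. Let $B_1,B_2$ be symmetric positive definite matrices that do not commute, and put $B_3=(B_2B_1^2B_2)^{-1/2}$. Then $B_3B_2B_1$ is orthogonal, and it differs from $I$ because $B_2B_1$ is not symmetric. However, $\widehat B_1=\widehat B_2=\widehat B_3=I$. So our proof does not replace the three-factor argument of \citet{ar}, and we make no claim about analogs of Theorem~\ref{th:main} for longer products.

\begin{thebibliography}{99}

\bibitem[Aliev and Rakhuba(2026)]{ar}
A.~Aliev and M.~Rakhuba.
Riemannian structure and optimization for a class of low-parametric orthogonal matrices.
arXiv:2609.27982, 2026.

\bibitem[Aliev et~al.(2026)]{orthofuse}
A.~Aliev, K.~Garifullin, N.~Yudin, V.~Soboleva, A.~Molozhavenko, I.~Oseledets, A.~Alanov, and M.~Rakhuba.
OrthoFuse: Training-free Riemannian fusion of orthogonal style-concept adapters for diffusion models.
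arXiv:2604.05183, 2026.

\bibitem[Dao et~al.(2022)]{dao}
T.~Dao, B.~Chen, N.~Sohoni, et~al.
Monarch: Expressive structured matrices for efficient and accurate training.
In \emph{ICML}, pages 4690--4721, 2022.

\bibitem[Fan and Hoffman(1955)]{fh}
K.~Fan and A.~J. Hoffman.
Some metric inequalities in the space of matrices.
\emph{Proc. Amer. Math. Soc.}, 6:111--116, 1955.

\bibitem[Gorbunov et~al.(2024)]{gs}
M.~Gorbunov, N.~Yudin, V.~Soboleva, A.~Alanov, A.~Naumov, and M.~Rakhuba.
Group and shuffle: Efficient structured orthogonal parametrization.
In \emph{NeurIPS}, 2024. arXiv:2406.10019.

\bibitem[Higham(1986)]{higham}
N.~J. Higham.
Computing the polar decomposition---with applications.
\emph{SIAM J. Sci. Stat. Comput.}, 7(4):1160--1174, 1986.

\bibitem[Imase and Itoh(1981)]{ii}
M.~Imase and M.~Itoh.
Design to minimize diameter on building-block network.
\emph{IEEE Trans. Comput.}, C-30(6):439--442, 1981.

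\bibitem[Liu et~al.(2024)]{liu}
W.~Liu, Z.~Qiu, et~al.
Parameter-efficient orthogonal finetuning via butterfly factorization.
In \emph{ICLR}, 2024. arXiv:2311.06243.

\bibitem[Miasnikov et~al.(2026)]{muon}
A.~Miasnikov, R.~Kabirov, G.~Molodtsov, et~al.
Monarch-Muon: Structure-aware Muon for fast and memory-efficient pretraining.
arXiv:2610.17429, 2026.

\bibitem[Qiu et~al.(2023)]{qiu}
Z.~Qiu, W.~Liu, et~al.
Controlling text-to-image diffusion by orthogonal finetuning.
In \emph{NeurIPS}, 2023.

\bibitem[Reddy et~al.(1980)]{rpk}
S.~M. Reddy, D.~K. Pradhan, and J.~G. Kuhl.
Directed graphs with minimum diameter and maximal connectivity.
Technical report, School of Engineering, Oakland University, 1980.

\bibitem[Zhang(2026)]{zhang}
H.~Zhang.
PolarAdamW: Disentangling spectral control and Schur gauge-equivariance in matrix optimisation.
arXiv:2605.07067, 2026.

\end{thebibliography}

\appendix

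\section{Related work}

\textbf{Orthogonal $\GS$-matrices.}
The class and the original forms of both theorems are due to \citet{gs}. \citet{orthofuse} quote the main theorem and show that orthogonal $\GS$-matrices form a smooth manifold. The closest later work is \citet{ar}, whose three-factor argument is discussed in Section~\ref{sec:comp}.

\medskip\noindent
\textbf{Polar factors.}
All properties of the polar factor used here are classical \citep{fh,higham}. Its compatibility with direct sums also appears in recent work on optimizers \citep[Lemma~6.1]{zhang}, and \citet{muon} use blockwise polar factors to compute updates for Monarch layers. Our contribution is to apply the polar factor to the parametrization theorem through \eqref{eq:key}. We are not aware of an earlier proof along these lines.

\medskip\noindent
\textbf{Dense products.}
Studying density through paths between layers goes back to \citet{liu} and is also the approach of \citet{gs}. We keep this idea and count groups in place of coordinates. The shuffle then becomes the generalized de Bruijn digraph $j\to(bj+t)\bmod r$, $0\le t<b$. The count below is the standard bound on its diameter \citep{ii,rpk}.

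\section{Proof of Theorem~\ref{th:dense}}\label{app:dense}

\begin{proof}
Number the groups $0,\dots,r-1$. Put $M_1=B_1$ and $M_s=B_sP_sM_{s-1}$, so that $M_m=P_{m+1}^\top AP_1^\top$. Fix a group $j$. Let $N_1=\{j\}$, and let $N_s$ be the set of groups to which $P_s$ sends at least one index from a group in $N_{s-1}$. By induction, the $j$-th block column of $M_s$ vanishes outside the groups in $N_s$.

(b) A group has $b$ indices, so $|N_m|\le b^{m-1}$. This is less than $r$ when $m<m_0$.

(a) Group $g$ consists of the indices $bg+t$ with $0\le t<b$, and $P_{(r,br)}$ sends index $i$ to group $i\bmod r$. By induction,
\[
N_s=\{(b^{s-1}j+t)\bmod r:\ 0\le t<b^{s-1}\}.
\]
Since $b^{m_0-1}\ge r$, the set $N_{m_0}$ contains every group.

Draw all blocks independently from the uniform (Haar) distribution on orthogonal matrices. Such a block sends a fixed nonzero vector to a uniform point on a sphere, which almost surely has no zero coordinate. By induction on $s$, the $j$-th block column of $M_s$ almost surely has no zero entry in the groups of $N_s$. As there are finitely many $j$, the matrix $M_{m_0}$ is almost surely dense, and so is $A$.
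\end{proof}

\end{document}
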